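# On the Complexity of Serving Many Count-Range Consumers with One Private Release

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A count-range query asks whether the number of rows satisfying a predicate lies in a given interval. Zeng, Cai, Lu and Naughton showed that two consumers of such a query may have no common optimal differentially private mechanism, and that the geometric mechanism serves every consumer within a factor of two. We ask whether a database that knows its consumers can efficiently find the best compromise among them. When all consumers ask the same query, we show that it can, although the natural linear program has exponential size. When they ask about different ranges of the same count, deciding whether all of them can be served optimally is NP-complete, for every fixed rational privacy parameter. Nevertheless, the problem has a polynomial-time approximation scheme. The scheme rests on a structural theorem: every private mechanism for a count can be simulated by one whose likelihood functions have at most $k$ local maxima, with no output probability growing by more than a factor of $1+1/k$. This factor is best possible, and the case $k=1$ is the geometric mechanism.

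**Categories and Subject Descriptors:** H.2.0 [Database Management]: General—*Security*; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

A database that publishes a sensitive count usually has more than one reader. Each reader, or *consumer*, has her own prior and her own penalties for wrong answers. Because consumers can pool what they are told, differential privacy must hold for all of their answers together.

For count queries this causes no conflict. Ghosh et al. [8] proved that one geometrically perturbed count, suitably reinterpreted, is optimal for every consumer with a monotone loss. Zeng et al. [17] proved the same for threshold queries, but found that *count-range* queries behave differently. They exhibited two consumers who cannot both be served optimally, even by a mechanism built for those two alone. They also showed that the geometric mechanism at most doubles anyone's optimal error.

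The geometric mechanism ignores who the consumers are. Suppose instead that the database holds a list of $m$ consumers. Can it tell whether they are in conflict? If they are, can it find the best compromise? Both questions are linear programs, but with a variable for each count and each of the $2^m$ vectors of answers. As far as we know, their complexity has not been studied.

We first consider the setting of [17], in which everyone asks the same query. Here both questions can be answered exactly in polynomial time. An optimal mechanism releases two numbers, and each consumer compares the second with a cutoff that depends on the first.

We then keep the predicate fixed and let the ranges differ. For threshold queries this change costs nothing [17]. For count-range queries it makes the detection of a conflict NP-complete, even if each consumer cares about only four values of the count. Moreover, a conflict need not be visible in any small group of consumers.

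Finally, we show that the best compromise can be approximated arbitrarily well. The likelihood of each output of the geometric mechanism, as a function of the true count, has one peak. We prove that allowing $k$ peaks reduces the factor $2$ to $1+1/k$, relative to any mechanism whatsoever. The bound does not depend on the privacy parameter, the size of the database or the number of consumers, and it holds for arbitrary nonnegative losses. For fixed $k$, the best mechanism with $k$ peaks can be found in polynomial time.

Section 2 sets up the problem. Section 3 treats a single query, Section 4 proves hardness, and Section 5 gives the approximation scheme. Sections 6 and 7 discuss related work and open questions.

## 2. PRELIMINARIES

### 2.1 Mechanisms and Consumers

We use the model of [17]. The database has $n\ge1$ rows, one predicate is fixed, and the *count* $i\in\{0,\dots,n\}$ is the number of rows satisfying it. Mechanisms depend on the database only through the count. For a privacy parameter $\alpha>1$, let $K$ be the cone of nonnegative vectors $f=(f(0),\dots,f(n))$ such that
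$$f(j-1)/\alpha\le f(j)\le\alpha f(j-1)\qquad(1\le j\le n).$$
Every nonzero member of $K$ is strictly positive. Inequalities between vectors are entrywise.

**Definition 1.** *(Mechanism): An $\alpha$-differentially private mechanism is a finite family $(x_r)$ of vectors in $K$, called columns, with $\sum_r x_r=\mathbf 1$. On count $i$ it outputs $r$ with probability $x_r(i)$.*

A consumer $c$ has a range $I_c=[\theta_1,\theta_2]\subseteq[0,n]$ and weights $w_c(i)\ge0$. The weight $w_c(i)$ is her prior probability of count $i$ times her penalty for a wrong answer there. If she is told *yes* with probability $\phi(i)$, her weighted error is
$$err_c(\phi)=\sum_{i\notin I_c}w_c(i)\phi(i)+\sum_{i\in I_c}w_c(i)(1-\phi(i)).$$
The function $\phi$ is *legal* if $\phi$ and $\mathbf 1-\phi$ lie in $K$. We write $opt_c$ for the least error of a legal function. It is the value of a linear program in $n+1$ variables.

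### 2.2 Serving a List of Consumers

**Definition 2.** *(Joint mechanism): A joint mechanism is a mechanism $(x_r)$ together with numbers $t_c(r)\in[0,1]$. On output $r$, consumer $c$ is told yes with probability $t_c(r)$. Her error $err_c$ is that of $\phi_c=\sum_r t_c(r)x_r$.*

This covers every way of answering whose full vector of answers is $\alpha$-differentially private, since that vector can serve as the output $r$.

**Definition 3.** *(Serving problem): Given $\alpha$, a list of $m$ consumers and targets $\tau_c$, the serving problem is to find a joint mechanism with $err_c\le\tau_c$ for all $c$, or to report that none exists. The price $\beta^*$ of the list is the least $\beta\ge1$ for which the targets $\beta\cdot opt_c$ can be met.*

All input numbers are rational, and each weight vector is listed in full. In these terms, [17] shows that the price is always at most $2$ and can exceed $1$ already for two consumers.

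### 2.3 Zigzags

We call the passage from count $j-1$ to count $j$ *step $j$*.

**Definition 4.** *(Zigzag): A positive vector $g$ is a zigzag if every step $j$ is either up, meaning $g(j)=\alpha g(j-1)$, or down, meaning $g(j)=g(j-1)/\alpha$. By convention, step $0$ is up and step $n+1$ is down. A count $i$ is a peak if step $i$ is up and step $i+1$ is down. It is a valley if step $i$ is down and step $i+1$ is up.*

It is known that zigzags generate $K$ (see [13, 14, 16]). We need an ordered form of this fact.

**Lemma 1.** *Every nonzero $f\in K$ is a sum $g_1+\dots+g_M$ of zigzags such that, at each step, the zigzags going up form a prefix of the list.*

*Proof.* We build the list from left to right, starting with the single value $f(0)$. Suppose it is defined on $\{0,\dots,j-1\}$. Choose $\pi\in[0,1]$ with $\pi\alpha+(1-\pi)/\alpha=f(j)/f(j-1)$. After splitting at most one member into two adjacent proportional copies, some prefix has total value $\pi f(j-1)$ at $j-1$. Splitting preserves the prefix property at earlier steps. Extend that prefix upward and all other members downward. The new values sum to $f(j)$. □

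Thus the columns of a joint mechanism can be split into zigzags without changing any error: each piece inherits the numbers $t_c(r)$.

If the columns $g$ of a mechanism are zigzags, the equations $\sum_g g(i)=\sum_g g(i\pm1)=1$ give
$$\sum_{g:\ \text{step } i+1\text{ up}}g(i)=\frac1{\alpha+1}\quad(i<n),\qquad \sum_{g:\ \text{step } i\text{ down}}g(i)=\frac1{\alpha+1}\quad(i>0).\tag{1}$$

## 3. AN OPTIMAL JOINT MECHANISM FOR ONE QUERY

In this section all consumers have the same range $I=[\theta_1,\theta_2]$. Their weights are arbitrary.

**Theorem 1.** *For consumers with a common range, the serving problem reduces to a linear program with $O(mn^3)$ variables and constraints. Joint mechanisms that attain the price, or that minimize $\sum_c err_c$, can be computed in polynomial time.*

The idea is that these consumers agree on what counts as evidence for *yes*: high likelihood inside $I$ and low likelihood outside. We would like to rearrange the columns so that the highest inside parts are paired with the lowest outside parts. In general this breaks privacy at the two ends of $I$. It is safe, however, among columns with the same ratio $g(\theta_2)/g(\theta_1)$, and zigzags have only $O(n)$ such ratios.

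### 3.1 The Linear Program

Write a zigzag as $\lambda\alpha^{h(i)}$, where $\lambda>0$ is its *weight* and $h(\theta_1)=0$. The values of $h$ are integers in $[-n,n]$. The *type* of the zigzag is $d=h(\theta_2)$. Put $\gamma_{-n}=\alpha^{-n}$ and $\gamma_\ell=\alpha^\ell-\alpha^{\ell-1}$ for $\ell>-n$, so that
$$\alpha^{h}=\sum_{\ell=-n}^{h}\gamma_\ell .\tag{2}$$

For $d,\ell\in\{-n,\dots,n\}$ we use three kinds of variables:

- $W_d$ stands for the total weight of the columns of type $d$.
- $z_{d,i,\ell}$ stands for the part of that weight on which $h(i)\ge\ell$.
- $y_{d,c}$ stands for the part on which consumer $c$ is told *yes*.

With $[\cdot]$ denoting an indicator and $a^+=\max(a,0)$, the constraints are
$$W_d=z_{d,i,-n}\ge z_{d,i,-n+1}\ge\dots\ge z_{d,i,n}\ge0,\qquad 0\le y_{d,c}\le W_d,\tag{3}$$
$$z_{d,i',\ell-1}\ge z_{d,i,\ell}\qquad(|i-i'|=1,\ \ell>-n),\tag{4}$$
$$z_{d,\theta_1,\ell}=W_d\,[\ell\le0],\qquad z_{d,\theta_2,\ell}=W_d\,[\ell\le d],\tag{5}$$
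$$\sum_{d,\ell}\gamma_\ell\, z_{d,i,\ell}=1\qquad(0\le i\le n),\tag{6}$$
and, for every consumer $c$,
$$\sum_{d,\ell}\gamma_\ell\Big(\sum_{i\in I}w_c(i)(z_{d,i,\ell}-y_{d,c})^+ +\sum_{i\notin I}w_c(i)(z_{d,i,\ell}+y_{d,c}-W_d)^+\Big)\le\tau_c.\tag{7}$$
The positive parts have nonnegative coefficients, so one auxiliary variable for each makes (7) linear.

### 3.2 Exactness

**Lemma 2.** *If a joint mechanism meets the targets, then (3)–(7) are feasible.*

*Proof.* Split the columns into zigzags $\lambda_r\alpha^{h_r}$. Summing over the outputs $r$ of type $d$, set
$$W_d=\sum_r\lambda_r,\qquad z_{d,i,\ell}=\sum_r\lambda_r[h_r(i)\ge\ell],\qquad y_{d,c}=\sum_r\lambda_rt_c(r).$$
Constraints (3)–(5) are immediate, and (6) follows from (2). For $a,t\in[0,1]$ we have $a(1-t)\ge a-t$ and $at\ge a+t-1$. Therefore
$$\sum_r\lambda_r[h_r(i)\ge\ell]\,(1-t_c(r))\ge(z_{d,i,\ell}-y_{d,c})^+,$$
$$\sum_r\lambda_r[h_r(i)\ge\ell]\,t_c(r)\ge(z_{d,i,\ell}+y_{d,c}-W_d)^+.$$
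Multiply by $\gamma_\ell$ and sum over $d$ and $\ell$. By (2), the left sides become $1-\phi_c(i)$ and $\phi_c(i)$. So the left side of (7) is at most $err_c$. □

**Lemma 3.** *Every solution of (3)–(7) yields a joint mechanism that meets the targets.*

*Proof.* For each $d$ and each real $\sigma\in(0,W_d)$, define
$$h_{d,\sigma}(i)=\begin{cases}\max\{\ell: z_{d,i,\ell}>\sigma\}&\text{if } i\in I,\\ \max\{\ell: z_{d,i,\ell}>W_d-\sigma\}&\text{if } i\notin I.\end{cases}$$
By (5), the two formulas agree at $\theta_1$ and at $\theta_2$. Hence any two adjacent counts can be evaluated by the same formula, and (4) shows that their values differ by at most one. Thus $\alpha^{h_{d,\sigma}}\in K$.

On count $i$, output $(d,\sigma)$ with density $\alpha^{h_{d,\sigma}(i)}$. The set of $\sigma$ with $h_{d,\sigma}(i)\ge\ell$ is $(0,z_{d,i,\ell})$ if $i\in I$, and $(W_d-z_{d,i,\ell},W_d)$ otherwise. By (2) and (6), the total probability is one.

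Tell consumer $c$ *yes* exactly when $\sigma<y_{d,c}$. For $i\in I$, the part of the above set on which she hears *no* has length $(z_{d,i,\ell}-y_{d,c})^+$. For $i\notin I$, the part on which she hears *yes* has length $(z_{d,i,\ell}+y_{d,c}-W_d)^+$. Her error therefore equals the left side of (7).

Finally, the densities and answers are piecewise constant in $\sigma$, with polynomially many pieces. Reporting only $d$ and the piece gives a finite joint mechanism. □

Theorem 1 follows from Lemmas 2 and 3. To optimize the price or the total error, we make the targets variables of the program.

## 4. HARDNESS FOR DIFFERENT RANGES

We now allow each consumer her own range.

**Theorem 2.** *Fix a rational $\alpha>1$. It is NP-complete to decide whether a list of count-range consumers has price $1$, even if each consumer has only four nonzero weights, all in $\{1,\alpha,\alpha+1\}$. For some constant $C_\alpha>0$, it is NP-hard to distinguish price $1$ from price at least $1+C_\alpha/n^3$. Hence the price has no fully polynomial-time approximation scheme unless P = NP.*

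One kind of consumer will force each output to encode a set of vertices of a graph. A second kind will force that set to be independent. By (1), each vertex must then be chosen with probability $p=1/(\alpha+1)$, so the mechanism is a fractional coloring. We write $\kappa=\alpha-1/\alpha$.

### 4.1 Two Kinds of Consumers

Each consumer *watches* two steps $j<j'$. Weights not listed are zero.

- The *balance consumer* $B_j$ watches $j$ and $j'=j+2$. Her range is $[j,j+1]$, and she has weight $\alpha+1$ on each of $j-1,j,j+1,j+2$. A zigzag *offends* her if the two watched steps have the same direction.
- For $j'\ge j+2$, the *edge consumer* $E_{j,j'}$ has range $[j,j'-1]$. She has weight $1$ on $j-1$ and $j'-1$, and weight $\alpha$ on $j$ and $j'$. A zigzag *offends* her if both watched steps are up.

Up to translation and scaling, $B_j$ is the uniform consumer in the impossibility proof of [17].

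**Lemma 4.** *Let $c$ be one of these consumers. Then $opt_c=4$ for a balance consumer and $opt_c=2$ for an edge consumer. In a joint mechanism whose columns are zigzags,*
$$err_c-opt_c\ \ge\ \kappa\sum_{g\text{ offends }c}\min\{g(j-1),\,g(j'-1)\}.$$
*If no column offends $c$, her answers can be chosen so that $err_c=opt_c$.*

*Proof.* Define $U_j(f)=\alpha f(j-1)-f(j)$ and $D_j(f)=\alpha f(j)-f(j-1)$. Both are linear and nonnegative on $K$. For a zigzag $g$, we have $U_j(g)=0$ if step $j$ is up and $D_j(g)=0$ if it is down. In either case the other quantity is at least $\kappa g(j-1)$.

With $\psi=\mathbf 1-\phi$, expanding the definitions gives
$$err_{B_j}(\phi)=4+(U_j+D_{j+2})(\phi)+(D_j+U_{j+2})(\psi),$$
$$err_{E_{j,j'}}(\phi)=2+D_{j'}(\phi)+D_j(\psi).$$
All nonconstant terms vanish for the legal function equal to $\alpha/(\alpha+1)$ inside the range and $1/(\alpha+1)$ outside. This determines $opt_c$.

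By linearity, $err_c-opt_c$ is a sum over the columns. For $B_j$, a column $g$ contributes $(U_j+D_{j+2})(g)$ if it is answered *yes* and $(D_j+U_{j+2})(g)$ if it is answered *no*. For $E_{j,j'}$, the two contributions are $D_{j'}(g)$ and $D_j(g)$. A randomized answer gives a convex combination of the two. If $g$ does not offend $c$, one of them is zero. If it does, both are at least $\kappa\min\{g(j-1),g(j'-1)\}$. □

### 4.2 Encoding a Graph

Let $H$ be a graph on $\{0,\dots,N-1\}$, and put $n=4N$. *Block $v$* consists of steps $4v+1,\dots,4v+4$. The list $\mathcal C(H)$ contains $B_{4v+1}$ and $B_{4v+2}$ for every vertex $v$, and $E_{4v+1,4v'+1}$ for every edge $vv'$ with $v<v'$.

**Lemma 5.** *If some random independent set $S$ of $H$ contains each vertex with probability exactly $p$, then $\mathcal C(H)$ has price $1$.*

*Proof.* Let $s_v=+1$ if $v\in S$ and $s_v=-1$ otherwise. Independently of $S$, let $\xi=+1$ with probability $p$ and $\xi=-1$ otherwise. Let $g_{S,\xi}$ be the zigzag that starts at $1$ and has directions $(s_v,\xi,-s_v,-\xi)$ in block $v$, where $+1$ means up. It offends nobody.

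This zigzag equals $1$ at every multiple of four. At $4v+1$, $4v+2$ and $4v+3$ it equals $\alpha^{s_v}$, $\alpha^{s_v+\xi}$ and $\alpha^{\xi}$. Since $p\alpha+(1-p)/\alpha=1$, each of these has expectation $1$. So the columns $\Pr[S,\xi]\,g_{S,\xi}$ form a mechanism, and Lemma 4 applies. □

**Lemma 6.** *If $\mathcal C(H)$ has price $\beta^*$, then $H$ has an independent set of size at least $pN-12\alpha^7N^3(\beta^*-1)/\kappa$.*

*Proof.* Take a joint mechanism attaining the price and split its columns into zigzags. Every consumer has $err_c-opt_c\le\delta$, where $\delta=4(\beta^*-1)$.

Call block $v$ *bad* for a column $g$ if $g$ offends $B_{4v+1}$ or $B_{4v+2}$, and *good* otherwise. Since $g(i)\ge\alpha^{-3}g(4v)$ for $4v\le i\le4v+3$, Lemma 4 gives
$$\sum_{g:\ v\text{ bad for }g}g(4v)\le2\alpha^3\delta/\kappa\qquad\text{for every }v.\tag{8}$$
A good block has $g(4v+4)=g(4v)$, and every block has $|g(4v+4)-g(4v)|\le\alpha^4g(4v)$. Put $\Delta(g)=\sum_v|g(4v+4)-g(4v)|$. Then $|g(4v)-g(0)|\le\Delta(g)$ for all $v$, and
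$$\zeta:=\sum_g\Delta(g)\le2N\alpha^7\delta/\kappa .$$

Draw a column $g$ with probability $g(0)$, and let $S$ be the set of $v$ for which step $4v+1$ is up. By (1), $\Pr[v\in S]\ge p-\zeta$. For an edge $vv'$, we have $g(0)\le\min\{g(4v),g(4v')\}+\Delta(g)$, so Lemma 4 gives $\Pr[v,v'\in S]\le\delta/\kappa+\zeta$.

Delete one endpoint of every edge inside $S$. The result is independent, and its expected size is at least
$$pN-(N+|E(H)|)(\delta/\kappa+\zeta)\ \ge\ pN-3\alpha^7N^3\delta/\kappa.\qquad\square$$

### 4.3 The Reduction

We use the theorem of Hell and Nešetřil [10]: for every fixed loopless non-bipartite graph $\Gamma$, it is NP-complete to decide whether a given graph has a homomorphism to $\Gamma$.

**Lemma 7.** *Fix a rational $p\in(0,1/2)$. It is NP-hard to distinguish graphs $H$ that satisfy the hypothesis of Lemma 5 from graphs whose independent sets all have size at most $pN-1$.*

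*Proof.* Write $p=q/s$, so that $s>2q$. Let $F$ be the graph on $\mathbb Z_s$ in which two points are adjacent if their circular distance is at least $q$. Every arc of $q$ consecutive points is independent.

No independent set of $F$ is larger. Indeed, after a rotation it contains $0$. Its other elements then lie in the $q-1$ pairs $\{a,a-q\}$ with $0<a<q$, and each of these pairs is an edge.

Let $\Gamma$ have the independent $q$-sets of $F$ as vertices, two of them being adjacent when they are disjoint. Mapping $a$ to the arc that starts at $a$ is a homomorphism from $F$ to $\Gamma$. Since $q<s/2$, the graph $F$ is not bipartite, and so neither is $\Gamma$.

Given a graph $G$, let $H$ be its Cartesian product with $F$. That is, take a copy of $F$ for each vertex of $G$, and join corresponding points in the copies of adjacent vertices. An independent set of $H$ has at most $q|V(G)|=pN$ elements. Those of exactly this size correspond to the homomorphisms from $G$ to $\Gamma$. If one exists, rotating all copies by the same uniform element of $\mathbb Z_s$ gives a random independent set that contains each vertex with probability $p$. □

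*Proof of Theorem 2.* Apply Lemma 7 with $p=1/(\alpha+1)$. By Lemmas 5 and 6, the price of $\mathcal C(H)$ is $1$ in the first case and at least $1+\kappa/(12\alpha^7N^3)$ in the second.

For membership in NP, describe a joint mechanism by nonnegative weights on pairs consisting of a zigzag with $g(0)=1$ and a vector of answers. Meeting the targets imposes $n+1$ linear equations and $m$ linear inequalities. A basic feasible solution has at most $n+m+1$ nonzero weights, each of polynomial bit length. □

The conflict found in [17] involves two consumers. The same construction shows that minimal conflicts can be arbitrarily large.

**Corollary 1.** *For every rational $\alpha>1$ and every $b$, there is a list of price greater than $1$ in which every $b$ consumers have price $1$.*

*Proof.* By Erdős's construction [7], there is a graph $H$ with no cycle of length at most $b$ and no independent set of size $pN$ or more. By Lemma 6, $\mathcal C(H)$ has price greater than $1$. Any $b$ of its consumers belong to $\mathcal C(H')$ for some forest $H'$ on the same vertices. Two-color $H'$, and choose each color class with probability $p$ and the empty set otherwise. Lemma 5 then applies. □

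## 5. AN APPROXIMATION SCHEME

The columns in Lemma 5 have many peaks. We now show that peaks beyond the first few are worth little.

**Definition 5.** *($k$-peak mechanism): A $k$-peak mechanism is one whose columns are zigzags with at most $k$ peaks each. We write $K_k$ for the cone generated by such zigzags.*

**Theorem 3.** *Let $\alpha>1$ and $k\ge1$. For every mechanism $(x_r)$, there is a $k$-peak mechanism whose outputs can be merged to give a mechanism $(\tilde x_r)$ with*
$$\tilde x_r(i)\le\Big(1+\frac1k\Big)x_r(i)\qquad\text{for all }r\text{ and }i.$$

Because the bound is entrywise, every nonnegative expected loss grows by a factor of at most $1+1/k$, for all consumers at once. We prove the theorem by approximating each column from above and then lowering the columns until they sum to $\mathbf 1$.

### 5.1 Approximating One Column

Define a linear map $L$ by
$$(Lu)(i)=(\alpha+1/\alpha)\,u(i)-u(i-1)-u(i+1)\qquad(0\le i\le n),$$
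with the conventions $u(-1)=u(0)/\alpha$ and $u(n+1)=u(n)/\alpha$. Its matrix is symmetric. For a zigzag $g$, the number $(Lg)(i)$ equals $\kappa g(i)$ at a peak, $-\kappa g(i)$ at a valley, and $0$ elsewhere.

**Lemma 8.** *For every $f\in K$ there is a $u\in K_k$ with $f\le u\le(1+1/k)f$.*

*Proof.* Assume $f\ne0$ and put $\beta=1+1/k$. Let $u$ minimize $u^{\mathsf T}Lu$ over the box $f\le u\le\beta f$. The gradient of the objective is $2Lu$, so
$$(Lu)(i)>0\ \Rightarrow\ u(i)=f(i),\qquad (Lu)(i)<0\ \Rightarrow\ u(i)=\beta f(i).\tag{9}$$

We first show that $u\in K$. Suppose $u(j)>\alpha u(j-1)$, and take the least such $j\ge1$. Then $u(j-2)\ge u(j-1)/\alpha$, by minimality or by the convention, and hence $(Lu)(j-1)<0$. By (9),
$$u(j)>\alpha u(j-1)=\alpha\beta f(j-1)\ge\beta f(j),$$
which is impossible. The mirror argument excludes $u(j-1)>\alpha u(j)$.

Now write $u=g_1+\dots+g_M$ as in Lemma 1. We show that every $g_e$ has at most $k$ peaks.

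Let $P_j$ be the length of the prefix that goes up at step $j$, with $P_0=M$ and $P_{n+1}=0$. Some member has a peak at $i$ exactly when $P_i>P_{i+1}$, and some member has a valley at $i$ exactly when $P_i<P_{i+1}$. These cannot both happen. So $Lu$ is positive at every peak of $g_e$ and negative at every valley of $g_e$. By (9),
$$u=f\ \text{ at the peaks of }g_e,\qquad u=\beta f\ \text{ at the valleys of }g_e.\tag{10}$$

Put $Y=g_1+\dots+g_e$ and $Z=u-Y$. Whenever $g_e$ goes up, so does every term of $Y$. Whenever $g_e$ goes down, so does every term of $Z$. Let $a<a'$ be consecutive peaks of $g_e$, and let $b$ be the valley between them. Then
$$Z(b)=\alpha^{-(b-a)}Z(a),\qquad Y(b)=\alpha^{-(a'-b)}Y(a').$$
Since $f\in K$, we also have $f(b)\ge\alpha^{-(b-a)}f(a)$ and $f(b)\ge\alpha^{-(a'-b)}f(a')$. With (10), this gives
$$1+\frac1k=\frac{Z(b)+Y(b)}{f(b)}\le\frac{Z(a)}{f(a)}+\frac{Y(a')}{f(a')}=1-\frac{Y(a)}{u(a)}+\frac{Y(a')}{u(a')}.$$
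So $Y/u$ increases by at least $1/k$ from each peak of $g_e$ to the next. Its values lie in $(0,1]$, so there are at most $k$ peaks. □

### 5.2 Restoring Total Probability One

**Lemma 9.** *If finitely many $u_r\in K_k$ satisfy $\sum_r u_r\ge\mathbf 1$, then there are $\tilde x_r\in K_k$ with $\tilde x_r\le u_r$ and $\sum_r\tilde x_r=\mathbf 1$.*

*Proof.* The cone $K_k$ is finitely generated and hence closed. So the families with $\tilde x_r\in K_k$, $\tilde x_r\le u_r$ and $T:=\sum_r\tilde x_r\ge\mathbf 1$ form a nonempty compact set. Choose one that minimizes $\sum_iT(i)$, and write each $\tilde x_r$ as a sum of zigzags with at most $k$ peaks. Let $i$ maximize $T$, and suppose $T(i)>1$.

Some of these zigzags has a peak at $i$. Otherwise, for $0<i<n$, summing over them would give
$$T(i-1)+T(i+1)\ge(\alpha+1/\alpha)T(i)>2T(i).$$
For $i\in\{0,n\}$, the neighboring value of $T$ would be $\alpha T(i)$. Both contradict the choice of $i$.

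Let $g$ be such a zigzag. We find a $g'\in K_k$ that is smaller than $g$ at $i$ and equal to it elsewhere. If $i>0$, let $g^-$ be $g$ divided by $\alpha^2$ on $\{i,\dots,n\}$. If $i<n$, let $g^+$ be $g$ divided by $\alpha^2$ on $\{0,\dots,i\}$. Each operation reverses one step, removes the peak at $i$ and creates at most one new peak. Hence $g^-,g^+\in K_k$.

Take $g'=g^-$ if $i=n$ and $g'=g^+$ if $i=0$. Otherwise take
$$g'=\frac{g^-+g^+}{1+\alpha^{-2}},$$
which equals $2g(i)/(\alpha^2+1)<g(i)$ at $i$ and agrees with $g$ elsewhere.

Replace $g$ by $(1-\epsilon)g+\epsilon g'$. For small $\epsilon>0$ this lowers $T(i)$ and preserves all constraints, contradicting minimality. So $T=\mathbf 1$. □

*Proof of Theorem 3.* Lemma 8 gives $u_r\in K_k$ with $x_r\le u_r\le(1+1/k)x_r$. Apply Lemma 9, and split each $\tilde x_r$ into zigzags with at most $k$ peaks. These zigzags are the columns of the required mechanism. □

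The zigzags with one peak are the multiples of the vectors $\alpha^{-|i-a|}$, for $0\le a\le n$. These vectors are linearly independent, since $L$ maps them to positive multiples of the unit vectors. So, up to splitting outputs, the only $1$-peak mechanism is the range-restricted geometric mechanism. The case $k=1$ therefore contains the two-approximation of [17].

### 5.3 The Algorithm

**Theorem 4.** *For every $k$, there is an algorithm running in time $(n+1)^{O(k)}$ times a polynomial in the input size that either finds a joint mechanism with $err_c\le(1+1/k)\tau_c$ for all $c$, or correctly reports that the targets $\tau_c$ cannot be met. Within the same time, the price and the least total error can be approximated within a factor of $1+1/k$. The parameter $\alpha$ may be part of the input.*

*Proof.* A zigzag with $g(0)=1$ is determined by its peaks and valleys. So there are at most $(n+1)^{2k}$ such zigzags with at most $k$ peaks. For each of them introduce variables $\lambda_g$ and $y_{g,c}$, and solve
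$$0\le y_{g,c}\le\lambda_g,\qquad\sum_g\lambda_g\,g=\mathbf 1,\qquad err_c\Big(\sum_g y_{g,c}\,g\Big)\le\Big(1+\frac1k\Big)\tau_c .$$
A solution is a joint mechanism with columns $\lambda_g g$ and $t_c(g)=y_{g,c}/\lambda_g$, where zero columns are dropped.

Conversely, suppose a joint mechanism meets the targets. Apply Theorem 3 to its columns and keep the numbers $t_c(r)$. Both $\phi_c$ and $\mathbf 1-\phi_c$ grow entrywise by a factor of at most $1+1/k$, and hence so does $err_c$. Merging proportional columns gives a solution of the program. For the price and the total error, we make the targets variables. □

With one variable per action in place of $y_{g,c}$, the same proof applies to consumers with any listed finite set of actions and any nonnegative loss.

### 5.4 Tightness

Count-range consumers already show that the factor in Theorem 3 cannot be improved.

**Theorem 5.** *Let $k\ge1$.*

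*(a) For every $\beta<1+1/k$, there are an $\alpha$, count-range consumers and achievable targets $\tau_c$ such that no $k$-peak mechanism meets the targets $\beta\tau_c$.*

*(b) For every $\alpha>1$, there is a list of price $1$ on which every $k$-peak mechanism has $err_c\ge\big(1+\kappa/(56\alpha^7k)\big)opt_c$ for some $c$.*

*Proof.* (a) Let $n=4N$. For $0\le v<N$, consumer $v$ has range $[4v+1,4v+3]$, weight $1$ on $4v$ and $4v+4$, and weight $\alpha^2$ on $4v+2$.

Let $x$ be the zigzag with peaks of height $\alpha/(\alpha+1)$ at the multiples of four and valleys midway between them. Since $x\le\alpha/(\alpha+1)$, we have $\mathbf 1-x\in K$. Telling everyone *no* with probability $x(i)$, and *yes* otherwise, gives each consumer error $(\alpha+2)/(\alpha+1)$. These are the targets.

Now take a $k$-peak mechanism and one of its columns $g$. Whichever answer consumer $v$ receives, $g$ contributes at least $\max\{g(4v),g(4v+4)\}$ to her error. Let $a_v=g(4v)$ if $0<v<N$ and $4v$ is a peak of $g$, and let $a_v=0$ otherwise. At most $k$ of the $a_v$ are nonzero, so
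$$\sum_{v=0}^{N-1}\max\{a_v,a_{v+1}\}\ \ge\ \sum_v a_v+\max_v a_v\ \ge\ \Big(1+\frac1k\Big)\sum_v a_v .$$
For the first inequality, use $a_{v+1}$ to the left of a largest term and $a_v$ from that term on.

By (1), for each $0<v<N$ the sum of $a_v$ over all columns is at least $(\alpha-1)/(\alpha+1)$. So some consumer's error is at least
$$\Big(1+\frac1k\Big)\Big(1-\frac1N\Big)\frac{\alpha-1}{\alpha+2}$$
times her target. This exceeds $\beta$ for large $N$ and $\alpha$.

(b) Let $H$ have $N=2k+2$ vertices and no edges. By Lemma 5, $\mathcal C(H)$ has price $1$. Take a $k$-peak mechanism, and let $\delta=\max_c(err_c-opt_c)$, so that (8) holds.

Fix a column $g$. A good block contains both an up step and a down step, so two consecutive good blocks have a peak strictly inside their union. Hence each maximal run of good blocks has length at most $2k+1$ and adjoins a bad block $v$. At the block boundaries of that run, $g$ is constant and at most $\alpha^4g(4v)$. A bad block adjoins at most two runs, so
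$$\sum_{v=0}^{N-1} g(4v)\le(4k+3)\alpha^4\sum_{v\text{ bad for }g}g(4v).$$
Summing over $g$ and using (8) gives $N\le7k\alpha^4\cdot2N\alpha^3\delta/\kappa$. Thus $\delta\ge\kappa/(14\alpha^7k)$, while every consumer has $opt_c=4$. □

## 6. RELATED WORK

Differential privacy is due to Dwork et al. [6]. Ghosh et al. [8] proved that the geometric mechanism is universally optimal for counts, and Gupte and Sundararajan [9] extended this to minimax consumers. The three-term expression defining $L$ appears in their test for derivability from the geometric mechanism. Brenner and Nissim [2] ruled out universal optimality for sums and histograms. The work closest to ours is that of Zeng et al. [17], which supplies our model, the first example of price greater than one, and the factor two. It does not consider optimizing over joint mechanisms.

Schmutte and Yoder [16] treat private release as information design and prove that the geometric mechanism is optimal for monotone decision problems on a count. They note that several users can be merged into one. For our consumers the merged problem is not monotone and has $2^m$ actions. Pan et al. [15] give a polynomial-time algorithm for private persuasion of many receivers under a homogeneity assumption. Dughmi and Xu [5] prove hardness for public persuasion without privacy. There the sender's interests differ from the receivers', whereas our problem would be trivial without privacy. Zhang [18] studies one locally private broadcast to many receivers, measuring value of information through a linear program with exponentially many variables.

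Several of our tools are borrowed. Columns in which the privacy constraints are tight were studied by Kifer and Lin [13] and in [16]. Normalized zigzags are the $\epsilon$-scales of Kohli and Laskowski [14]. The level variables and common threshold of Section 3 follow a standard method for labeling problems [3, 12], and the inequalities in Lemma 2 are the Fréchet bounds. Lemma 7 combines [10] with Katona's circle argument and a familiar link between homomorphisms and independent sets of Cartesian products (see [11]). The minimizer in Lemma 8 is an analogue of the taut string used in statistics to control local extremes [4]. For $k=1$, that lemma becomes, after a change of variables, the classical fact that a quasiconcave function is within a factor of two of its least concave majorant [1].

## 7. CONCLUSION

We have determined the complexity of finding the best private compromise among known count-range consumers. The problem is solvable in polynomial time for one query. For arbitrary ranges it is strongly NP-hard but has a polynomial-time approximation scheme. The scheme comes from a hierarchy that begins with the geometric mechanism and whose $k$th level loses exactly a factor of $1+1/k$ in the worst case.

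Two questions remain open. Our reduction uses many distinct ranges, and we do not know the complexity for two. Also, Theorem 5 limits only $k$-peak mechanisms, so a different method might approximate within $1+1/k$ with an exponent of $n$ that does not depend on $k$.
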